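# Sharp convergence rates of gradient methods for the stochastic parabolic optimal control problem with integral state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for iterative solvers of the control problem for the stochastic heat equation with additive noise and an integral constraint on the expected state. The solvers form linear combinations of gradients, add arbitrary deterministic corrections, and may be preconditioned by a fixed state feedback. They include the gradient projection algorithm of Wang, Shen and Liu. Let the desired state and the initial guess be deterministic. Without noise, superlinear convergence is attainable. With noise it is impossible, unless the feedback already generates the random part of the optimal control. If the feedback is diagonal in the Dirichlet eigenbasis and the noise excites the extreme modes uniformly in time, the least error after $k$ steps lies between two constant multiples of $q^k$, where $q$ is the Chebyshev factor of the deterministic Hessian. For the implicit Euler finite element scheme with time step $\tau$, continuous data and no feedback, the same law holds up to $k\asymp\tau^{-2/3}$, and superlinear convergence begins only at $k\asymp\tau^{-1}$. A conjugate gradient projection algorithm with feasible iterates attains the factor $q$ and computes the multiplier superlinearly.

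**Keywords:** stochastic parabolic optimal control, integral state constraint, gradient projection, lower complexity bound, superlinear convergence

**MSC Classification:** 49M05, 65F10, 65M60, 93E20

## 1 Introduction

Fix a horizon $T>0$ and a scalar Brownian motion $W_t$ with augmented natural filtration $\{\mathcal F_t\}$. Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded connected domain, smooth or convex polyhedral, with Dirichlet Laplacian $\Delta$. We write $\mathbb H$ for the Hilbert space of adapted $L^2(\mathcal D)$-valued processes, with inner product $\langle U,V\rangle=\mathbb E\int_0^T(U(t),V(t))\,dt$ and norm $\|\cdot\|$. Its subspace of deterministic functions is $\mathbb D$. Given $\alpha>0$, $\delta\in\mathbb R$, $X_0\in L^2(\mathcal D)$ and $X_d,\sigma\in\mathbb H$, we study the stochastic optimal control problem (SOCP)

$$\min_{U\in\mathbb H}\ \tfrac12\|X-X_d\|^2+\tfrac\alpha2\|U\|^2\tag{1}$$

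subject to

$$dX(t)=[\Delta X(t)+U(t)]\,dt+\sigma(t)\,dW_t,\qquad X(0)=X_0,\tag{2}$$

$$\int_0^T\!\!\int_{\mathcal D}\mathbb E[X(t)]\,dx\,dt\le\delta .\tag{3}$$

Wang, Shen and Liu [1] give error estimates of order $\tau+h^2$ for a space-time discretization of this problem. They solve the discrete problem by gradient projection and obtain linear convergence. The smallest factor in their theorem is $e^T/(\alpha+e^T)$. Related gradient methods are studied in [2–4] for the stochastic heat equation without state constraint, and in [5, 6] for finite-dimensional systems. Every gradient requires a forward and a backward stochastic PDE, so it matters how few gradients can suffice.

The deterministic theory suggests that linear convergence can be beaten. There the Hessian is a compact perturbation of $\alpha I$, and conjugate gradients converge superlinearly [7, 8]. The lower bounds of convex optimization [9], including recent asymptotic ones in Hilbert space [10], use specially constructed objectives and do not apply to a given control problem. We know of no earlier lower bound for the number of gradients needed for (1)–(3), with or without the constraint.

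This paper determines that number for methods that combine gradients linearly, add deterministic corrections and use a fixed feedback as preconditioner. Let $X_d$ and the initial guess be deterministic. The mechanism is that adaptedness spreads each eigenvalue of the compact part of the deterministic Hessian over the whole interval between zero and that eigenvalue (Theorem 1). Consequently no method converges superlinearly unless the feedback already gives the random part of the optimal control (Theorem 2). For diagonal feedbacks and noise that excites the extreme modes uniformly in time, the least error is $\asymp q^k$ on each individual instance, however small the noise (Theorems 3 and 5). The factor $q$ depends only on the deterministic condition number, so eigenvalue clustering does not improve it. Without feedback,

$$q=\frac{\sqrt{\alpha+\kappa}-\sqrt\alpha}{\sqrt{\alpha+\kappa}+\sqrt\alpha},\qquad \kappa=\frac1{\lambda_1^2+\omega^2},\qquad \omega T+\arctan\frac{\omega}{\lambda_1}=\pi,\tag{4}$$

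where $\lambda_1$ is the first Dirichlet eigenvalue.

For the scheme of [1], with continuous data and noise that excites the first mode at all times, reducing the iteration error to $\tau+h^2$ takes $\log(\tau+h^2)/\log q+O(1)$ steps (Corollary 1). The multiplier, which has the same rate as the control in [1], can be computed superlinearly. The lower bounds do not cover methods that update the feedback, such as Riccati solvers [4].

Several tools come from earlier work. The link between Krylov rates and the size of the spectrum is classical [11, 12]. Time-truncated integral operators are used to solve stochastic Fredholm equations in [13]. Our identity (12) is a spectral form of the determinant formula for triangular factorization [14] and is close to spectral averaging [15]. Lemma 6 is an integral inequality in the spirit of [16, 17], and the Blaschke product construction in Theorem 6 follows an idea of Widom [18].

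Section 2 defines the methods and derives the spectral identity. Section 3 proves the lower bounds, first for the continuous problem and then for its discretization. Section 4 gives an algorithm with matching upper bounds. Section 5 contains examples and Section 6 concludes.

## 2 Optimality condition system and spectral identity

We first write the SOCP in preconditioned form and reduce the error of any gradient method to a spectral measure. We then compute that measure.

Let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of $-\Delta$, with $\lambda_1<\lambda_2\le\cdots$ and $e_1>0$. Put $\sigma_j(t)=(\sigma(t),e_j)$. The random part of $V$ is $V^\circ=V-\mathbb EV$. The orthogonal projection of $L^2(\Omega;\mathbb D)$ onto $\mathbb H$ is $(\mathcal PV)(t)=\mathbb E[V(t)|\mathcal F_t]$. Positive constants $c,C$ never depend on the method, the iteration number $k$, or $h,\tau$.

A *feedback* is a norm-continuous deterministic map $F:[0,T]\to\mathcal L(L^2(\mathcal D))$. It is *diagonal* if every $e_j$ is an eigenvector of every $F(t)$. We substitute $U=V-FX$ and take $V$ as the unknown. The setting of [1] is $F=0$.

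Let $\Phi(t,s)$ be the evolution operator of $\Delta-F(t)$, and set

$$(S_Fv)(t)=\int_0^t\Phi(t,s)v(s)\,ds,\qquad Q=I+\alpha F^*F,\qquad P_F(t)=\int_t^T\Phi(r,t)^*Q(r)\Phi(r,t)\,dr .$$

The operator $S=S_0$ is compact on $\mathbb D$. We have $I-FS_F=(I+FS)^{-1}$ and $S_F=S(I+FS)^{-1}$. Hence $V\mapsto U$ is an affine isomorphism of $\mathbb H$, and errors in $U$ and in $V$ are comparable. Denote the cost as a function of $V$ by $\mathcal J(V)$, and write (3) as $G(V)\le0$ with $G(V)=\langle X,1\rangle-\delta$.

**Lemma 1.** *The operator $L=S_F^*QS_F-\alpha(FS_F+S_F^*F^*)$ is compact and self-adjoint on $\mathbb D$. It has the bounded kernel*

$$\ell(t,s)=(P_F(t)-\alpha F(t))\Phi(t,s),\qquad \ell(s,t)=\ell(t,s)^*\qquad(s<t),\tag{5}$$

*and its extreme spectral points satisfy $-\alpha<a\le0\le b$. The operator $\mathbb L=\mathcal PL$ is self-adjoint on $\mathbb H$, commutes with $\mathbb E$, equals $L$ on $\mathbb D$, and has spectrum in $[a,b]$. With $H=\alpha+\mathbb L$ and $g=\nabla\mathcal J(0)$,*

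$$\nabla\mathcal J(V)=HV+g,\qquad G(V)=G(0)+\langle M,V\rangle,\qquad M=S_F^*1\in\mathbb D\setminus\{0\}.$$

*If $X_d$ is deterministic, then*

$$g^\circ(t)=\int_0^t\ell(t,s)\sigma(s)\,dW_s .\tag{6}$$

*Proof.* The state is $X=\Phi(\cdot,0)X_0+S_FV+\xi$, where $\xi(t)=\int_0^t\Phi(t,s)\sigma(s)\,dW_s$. This gives the formula for $G$ and

$$\nabla\mathcal J(V)=\alpha U+\mathcal PS_F^*(X-X_d-\alpha F^*U).$$

The linear part of this expression is $H$, and Fubini's theorem gives (5). Compactness of $L$ follows from that of $S$, and $M\ne0$ because $S^*1\neq0$. For $v\in\mathbb D$,

$$\langle(\alpha+L)v,v\rangle=\|S_Fv\|^2+\alpha\|(I+FS)^{-1}v\|^2\ge c\|v\|^2,$$

so $a>-\alpha$. The properties of $\mathbb L$ follow from $\langle\mathbb LV,V'\rangle=\langle LV,V'\rangle$ and $\mathbb E\mathcal P=\mathbb E$.

At $V=0$ we have $X^\circ=\xi$ and $U^\circ=-F\xi$. For deterministic $X_d$ this yields $g^\circ=\mathcal PS_F^*Q\xi-\alpha F\xi$. Since $\mathbb E[\xi(r)|\mathcal F_t]=\Phi(r,t)\xi(t)$ for $r\ge t$, we get $g^\circ=(P_F-\alpha F)\xi$, which is (6). ∎

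The optimality condition system is $HV^*+g+\mu^*M=0$, $\mu^*\ge0$, $G(V^*)\le0$, $\mu^*G(V^*)=0$. Its solution is

$$V^*=V_1+V_2-\mu^*V_3,\qquad \mu^*=\frac{\max\{G(V_2),0\}}{\langle M,V_3\rangle},\tag{7}$$

where

$$HV_1=-g^\circ,\qquad HV_2=-\mathbb Eg,\qquad HV_3=M.\tag{8}$$

The process $V_1$ has mean zero, while $V_2$ and $V_3$ are deterministic.

**Definition.** Fix $F$ and an initial guess $V^0\in\mathbb H$. Set

$$\mathbb S_0=\mathbb D,\qquad \mathbb S_{k+1}=\mathbb S_k+\operatorname{span}\{\nabla\mathcal J(V):V\in V^0+\mathbb S_k\}.$$

A *gradient method* is any sequence $V^k\in V^0+\mathbb S_k$. Its controls are denoted by $U^k$, and $\mathcal E_k$ is the infimum of $\|U^k-U^*\|$ over all gradient methods.

The projection onto $\{G\le0\}$ subtracts a multiple of the deterministic function $M$. The definition therefore covers the algorithm of [1] with arbitrary scalar step sizes. It also covers momentum, conjugate gradients, arbitrary multiplier updates and exact solution of the problem for the mean. As in the convergence theorem of [1], gradients are evaluated exactly. We call convergence superlinear if the $k$-th root of the error tends to zero.

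Let $\mathbb P_k^\alpha$ be the set of real polynomials of degree at most $k$ with $p(-\alpha)=1$. Put $B=(\nabla\mathcal J(V^0))^\circ$, and let $\nu(E)=\|1_E(\mathbb L)B\|^2$ be its spectral measure.

**Lemma 2.** *We have $B=H(V^0-V^*)^\circ$. For every gradient method and every $k$ there is $p\in\mathbb P_k^\alpha$ such that $(V^k-V^*)^\circ=p(\mathbb L)H^{-1}B$. In particular,*

$$\|U^k-U^*\|^2\ge c\int p^2\,d\nu,\qquad \|\mathbb L(V^k-V^*)^\circ\|^2\ge c\int x^2p^2\,d\nu.\tag{9}$$

*Proof.* The first claim holds because $HV^*+g=-\mu^*M$ is deterministic. Induction gives $\mathbb S_k=\mathbb D\oplus\operatorname{span}\{B,\dots,\mathbb L^{k-1}B\}$. Thus $(V^k-V^0)^\circ=r(\mathbb L)B$ with $\deg r<k$, and we take $p(x)=1+(\alpha+x)r(x)$. ∎

If $F$ is diagonal, $L$ is a direct sum of scalar integral operators $L^{(j)}$, one for each mode $e_j$. The *counting function* of a compact self-adjoint operator is the number of its eigenvalues above $x$ when $x>0$, and below $x$ when $x<0$. Let $\mathcal N_j$ be the counting function of $L^{(j)}$, and put $\underline\sigma_j^2=\operatorname{ess\,inf}_t\mathbb E[\sigma_j(t)^2]$.

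**Theorem 1.** *(i) If $X_d,V^0$ are deterministic and $F$ is diagonal, then*

$$\nu(dx)\ge\sum_j\underline\sigma_j^2\,|x|\,\mathcal N_j(x)\,dx,\tag{10}$$

*with equality when every $\mathbb E[\sigma_j(t)^2]$ is constant in $t$.*

*(ii) If $X_d,V^0$ are deterministic, then $\nu$ is absolutely continuous for every feedback $F$.*

*(iii) If $F=0$, then $\nu$ is absolutely continuous for all $X_d,V^0\in\mathbb H$.*

*Proof.* **Step 1.** *Decomposition.* By martingale representation, every $V\in\mathbb H$ of mean zero can be written as $V(t)=\int_0^tv_s(t)\,dW_s$. Here $v_s\in L^2(s,T;L^2(\mathcal D))$ is $\mathcal F_s$-measurable, and $\|V\|^2=\mathbb E\int_0^T\|v_s\|_s^2\,ds$, where $\|\cdot\|_s$ is the norm of that space. Let $L_s$ be the compression of $L$ to the same space. The stochastic Fubini theorem gives

$$(\mathbb LV)(t)=\int_0^T\ell(t,r)\int_0^{r\wedge t}v_s(r)\,dW_s\,dr=\int_0^t(L_sv_s)(t)\,dW_s .$$

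Take $V=B$. Then

$$\nu(E)=\mathbb E\int_0^T\|1_E(L_s)v_s\|_s^2\,ds,\tag{11}$$

because both sides are compactly supported measures with the same moments. In cases (i) and (ii), formula (6) gives $v_s=\ell(\cdot,s)\sigma(s)$.

**Step 2.** *A trace identity.* Consider any self-adjoint operator $K$ on $L^2(0,T;\mathbb R^J)$ with bounded matrix kernel $K(t,s)$. Let $x_m$ be its eigenvalues, $\mathcal N_K$ its counting function, $K_s$ its compression to $(s,T)$, and $\mathbf e_j$ the unit vectors. We claim that

$$\sum_{j=1}^J\int_0^T\|1_E(K_s)K(\cdot,s)\mathbf e_j\|_s^2\,ds=\int_E|x|\,\mathcal N_K(x)\,dx.\tag{12}$$

The $n$-th moment of the measure on the left is

$$\int_{s<\min(t_0,\dots,t_n)}\operatorname{tr}\big[K(s,t_0)K(t_0,t_1)\cdots K(t_n,s)\big]\,ds\,dt_0\cdots dt_n .$$

The integrand is invariant under cyclic permutations of its $n+2$ variables, and almost everywhere exactly one variable is the smallest. The moment therefore equals

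$$\frac{\operatorname{tr}K^{n+2}}{n+2}=\sum_m\frac{x_m^{n+2}}{n+2}=\int x^n|x|\,\mathcal N_K(x)\,dx.$$

This proves (12). For diagonal $F$, (11) reads

$$\nu(E)=\sum_j\int_0^T\mathbb E[\sigma_j(s)^2]\,\|1_E(L_s)\ell(\cdot,s)e_j\|_s^2\,ds.$$

Applying (12) to each $L^{(j)}$ proves (i).

**Step 3.** *General feedbacks.* Fix $j$ and set $\nu^j(E)=\int_0^T\|1_E(L_s)\ell(\cdot,s)e_j\|_s^2\,ds$. Compress $L$ to the spatial modes $e_1,\dots,e_J$, where $J\ge j$. By (12) and the min-max principle, the analogous measure for the compressed operator is at most $|x|\mathcal N_L(x)\,dx$. As $J\to\infty$, its moments tend to those of $\nu^j$ by dominated convergence. The supports lie in $[a,b]$, so the measures converge weakly. Since $\mathcal N_L$ is locally bounded away from zero, $\nu^j$ is absolutely continuous on $\mathbb R\setminus\{0\}$.

By (5) and the strong continuity of $\Phi$,

$$\ell(\cdot,s)e_j=\lim_{\varepsilon\downarrow0}L_s\big(\varepsilon^{-1}1_{(s,s+\varepsilon)}e_j\big).$$

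This vector is thus orthogonal to $\ker L_s$, and $\nu^j(\{0\})=0$.

Now let $E$ be a Borel null set. For almost every $s$, the bounded operator $\phi\mapsto1_E(L_s)\ell(\cdot,s)\phi$ vanishes on every $e_j$, so it is zero. Then (11) gives $\nu(E)=0$, which proves (ii).

**Step 4.** *The case $F=0$.* Here $L_s$ is compact and injective. In mode $j$, its reciprocal eigenvalues are the critical values of $\int_s^T(y'+\lambda_jy)^2/\int_s^Ty^2$ subject to $y(s)=0$. The critical points solve $-y''=\omega^2y$ with $y'(T)+\lambda_jy(T)=0$ and $\omega>0$. So the eigenvalues of $L_s$ are

$$x=\frac1{\lambda_j^2+\omega^2},\qquad T-s=\frac{m\pi-\arctan(\omega/\lambda_j)}{\omega},\qquad j,m\ge1.\tag{13}$$

For each pair $(j,m)$ this expresses $s$ as a smooth function of $x$, and smooth functions map null sets to null sets. Hence, for a null set $E$, we have $1_E(L_s)=0$ for almost every $s$. Now (11) proves (iii). ∎

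For $F=0$, (13) also shows that $a=0$ and that $b$ is the number $\kappa$ in (4), attained for $j=m=1$.

## 3 Lower bounds and space-time discretization

This section turns Theorem 1 into lower bounds and then proves a discrete counterpart that is uniform in the mesh. For $-\alpha<a\le b$ write

$$q(a,b)=\frac{\sqrt{\alpha+b}-\sqrt{\alpha+a}}{\sqrt{\alpha+b}+\sqrt{\alpha+a}} .$$

### 3.1 Lower bounds for the continuous problem

**Theorem 2.** *Assume that $X_d,V^0$ are deterministic and $F$ is any feedback, or that $F=0$ and $X_d,V^0\in\mathbb H$ are arbitrary. If $V^*-V^0$ is not deterministic, there are $c,\theta>0$ such that $\mathcal E_k\ge c\,\theta^k$ for all $k$.*

*Proof.* By Lemma 2 and Theorem 1, $\nu$ is nonzero and absolutely continuous. So $\nu\ge c\,1_E\,dx$ for a set $E\subset[a,b]$ of positive measure. For $p\in\mathbb P_k^\alpha$, the inequality $p^2\le2|E|^{-1}\int_Ep^2\,dx$ holds on a subset $E'\subset E$ with $|E'|\ge|E|/2$.

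The Remez inequality [19] states that $\max_I|p|\le(4|I|/|E'|)^k\sup_{E'}|p|$ for every interval $I\supset E'$ and every polynomial of degree at most $k$. With $I=[-\alpha,b]$ we obtain

$$1\le\Big(\frac{8|I|}{|E|}\Big)^{2k}\frac2{|E|}\int_Ep^2\,dx .$$

The claim follows from (9). ∎

**Remark 1.** Let $X_d,V^0$ be deterministic. The excluded case is that $U^*+FX^*$ is deterministic, so that the feedback alone produces the random part of the optimal control. This occurs when $\alpha F=P_F$, which is the integral Riccati equation. For $F=0$ the operators $\ell(t,s)$ with $s<t<T$ are injective, so by (6) it occurs only when $\sigma=0$.

The sharp factor comes from the following standard estimate.

**Lemma 3.** *Let $-\alpha<a<b$ and $q=q(a,b)$. Every real polynomial $R$ of degree at most $n$ satisfies*

$$\int_a^bR^2\,dx\ge\frac{\pi}{64}(b-a)(1-q^2)^5\,q^{2n}R(-\alpha)^2 .$$

*Proof.* Map $[a,b]$ affinely onto $[-1,1]$. The point $-\alpha$ goes to $t_0=-(q+q^{-1})/2$. Expand $(1-t^2)R=\sum_{i\le n+2}c_iT_i$ in Chebyshev polynomials. Then

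$$\int_{-1}^1R^2\,dt\ge\int_{-1}^1\frac{[(1-t^2)R]^2}{\sqrt{1-t^2}}\,dt\ge\frac\pi2\sum_ic_i^2 .$$

Since $|T_i(t_0)|\le q^{-i}$, the Cauchy–Schwarz inequality gives $(t_0^2-1)^2R(t_0)^2\le q^{-2n-4}(1-q^2)^{-1}\sum_ic_i^2$. It remains to insert $t_0^2-1=(1-q^2)^2/(4q^2)$. ∎

**Theorem 3.** *Let $X_d,V^0$ be deterministic, let $F$ be diagonal, and let $L\ne0$. Suppose that each nonzero endpoint of $[a,b]$ is an eigenvalue of some $L^{(j)}$ with $\underline\sigma_j\ge\underline\sigma>0$. Then*

$$\mathcal E_k\ge c\,\underline\sigma\,q(a,b)^k\qquad(k\ge0),$$

*where $c$ depends only on $\alpha,T,\mathcal D,F$. For $F=0$ the noise assumption is $\underline\sigma_1>0$, the factor is (4), and the same bound holds for the errors of the state and of the adjoint state.*

*Proof.* By (10), $\nu\ge\underline\sigma^2|x|1_{[a,b]}\,dx$. Lemma 3 applied to $R=x^2p$ gives

$$\int x^2p^2\,d\nu\ge c\,\underline\sigma^2\int_a^b(x^2p)^2\,dx\ge c\,\underline\sigma^2q(a,b)^{2k}.$$

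By (9), this bounds $\|\mathbb L(V^k-V^*)^\circ\|$ from below, and hence also $\|U^k-U^*\|$.

For $F=0$ the adjoint state is $Y=\mathcal PS^*(X-X_d+\mu)$. Whatever real multiplier is used,

$$(Y^k-Y^*)^\circ=\mathcal PS^*(X^k-X^*)^\circ=\mathbb L(U^k-U^*)^\circ,$$

which gives the last claim. ∎

**Remark 2.** Under the assumptions of Theorem 3 with $F=0$, gradient projection with constant step $\rho>0$ satisfies

$$\lim_{k\to\infty}\|U^k-U^*\|^{1/k}=\max\{|1-\rho\alpha|,\ |1-\rho(\alpha+\kappa)|\}.$$

The upper bound holds because the projection is nonexpansive. For the lower bound, the polynomial in Lemma 2 is $(1-\rho(\alpha+x))^k$, and $\nu$ has support $[0,\kappa]$. Thus the factor $1-\rho\alpha$ that appears in [1] is exact for the continuous problem, for all $\rho\le2/(2\alpha+\kappa)$. The best constant step gives the factor $\kappa/(2\alpha+\kappa)$, and the iteration diverges for $\rho>2/(\alpha+\kappa)$.

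### 3.2 Lower bounds for the fully discrete problem

For the discrete problem we take $F=0$. We assume that $X_d$ is deterministic and continuous in $L^2(\mathcal D)$, and that $\sigma$ is mean-square continuous.

Let $\mathbb V_h\subset H_0^1(\mathcal D)$ be the piecewise linear finite element space, with $L^2$-projection $\Pi_h$ and discrete Laplacian $\Delta_h$. About the eigenpairs of $-\Delta_h$ we use only the standard facts [20]

$$\lambda_{h,j}\ge\lambda_j,\qquad\lambda_{h,1}\le\lambda_1+Ch^2,\qquad e_{h,1}\to e_1\ \text{in }L^2(\mathcal D).$$

Let $\tau=T/N$ and $t_n=n\tau$. A discrete control equals $U_n$ on $[t_n,t_{n+1})$, where $U_n$ is $\mathbb V_h$-valued and $\mathcal F_{t_n}$-measurable. The scheme of [1] is

$$(I-\tau\Delta_h)X_{n+1}=X_n+\tau U_n+\Pi_h\sigma(t_n)(W_{t_{n+1}}-W_{t_n}),$$

started from $\Pi_hX_0$. One minimizes

$$\frac\tau2\sum_{n<N}\mathbb E\big[\|X_{n+1}-X_d(t_{n+1})\|_{L^2}^2+\alpha\|U_n\|_{L^2}^2\big]\quad\text{subject to}\quad\tau\sum_{n<N}\mathbb E(X_{n+1},1)\le\delta .$$

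The cost in [1] has $\mathbb E[X_{n+1}|\mathcal F_{t_n}]$ in place of $X_{n+1}$. The two costs differ by a constant, because $X_{n+1}-\mathbb E[X_{n+1}|\mathcal F_{t_n}]$ does not depend on the control.

Define the lower triangular matrix $\mathsf S(\lambda)_{in}=\tau(1+\tau\lambda)^{-(i-n+1)}$ for $0\le n\le i<N$. The discrete Hessian is $\alpha+\mathbb L_{h\tau}$, where

$$L_{h\tau}=\bigoplus_j\mathsf S(\lambda_{h,j})^\top\mathsf S(\lambda_{h,j}),\qquad(\mathbb L_{h\tau}U)_i=\mathbb E[(L_{h\tau}U)_i|\mathcal F_{t_i}].$$

The gradient of the constraint is again deterministic. So (7), (8), the definition of gradient methods and Lemma 2 carry over, and we write $\nu_{h\tau}$ and $\mathcal E_k^{h\tau}$ for the discrete quantities.

Let the superscript $[n]$ denote compression to time indices $\ge n$. The operator $\mathbb L_{h\tau}$ acts on $\mathbb EU$ as $L_{h\tau}$. It acts on the martingale difference $\mathbb E[U|\mathcal F_{t_n}]-\mathbb E[U|\mathcal F_{t_{n-1}}]$ as $L_{h\tau}^{[n]}$. Hence

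$$\operatorname{spec}\mathbb L_{h\tau}=\bigcup_{0\le n<N}\operatorname{spec}L_{h\tau}^{[n]}.\tag{14}$$

Let $A$ be the block $j=1$ of $L_{h\tau}$, and let $\kappa_n$ be the largest eigenvalue of $A^{[n]}$. The entries of $\mathsf S(\lambda)$ are nonnegative and decrease with $\lambda$, so $\kappa_0=\|L_{h\tau}\|$. Put $q_{h\tau}=q(0,\kappa_0)$.

**Lemma 4.** *For sufficiently small $h$ and $\tau$:*

*(i) $|\kappa_0-\kappa|\le C(\tau+h^2)$;*

*(ii) the Hilbert–Schmidt norm of $L_{h\tau}$ is at most $C$;*

*(iii) there is $\varepsilon_0>0$, independent of $h,\tau$, such that for $0<\varepsilon\le\varepsilon_0$ the set (14) has at most $C(1+\varepsilon/\tau)$ points in $(\kappa_0-\varepsilon,\kappa_0]$.*

*Proof.* Let $\kappa(\lambda,t)$ be the number $x$ in (13) for $m=1$, $\lambda_j=\lambda$ and $T-s=t$. Implicit differentiation shows that it is smooth, with $\partial_t\kappa>0$ and $\partial_\lambda\kappa<0$.

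View $\mathsf S(\lambda)^{[n]}$ as an integral operator on $L^2(t_n,T)$ with piecewise constant kernel. For bounded $\lambda$, this kernel differs from $e^{-\lambda(t-s)}1_{s<t}$ by at most $1$ on the diagonal cells and by at most $C\tau$ elsewhere. By Schur's test the two operators, and so their singular values, differ by at most $C\tau$. Thus $\kappa_n=\kappa(\lambda_{h,1},T-t_n)+O(\tau)$. This proves (i) and also gives $\kappa_0-\kappa_n\ge ct_n-C\tau$.

By the same comparison, the second eigenvalue of $A$ has a limit below $\kappa$. The blocks $j\ge2$ have norm at most $\|\mathsf S(\lambda_2)\|^2$, which tends to $\kappa(\lambda_2,T)<\kappa$. By interlacing, every point of (14) in a fixed neighbourhood of $\kappa_0$ is therefore one of the $\kappa_n$. This proves (iii).

Summing geometric series gives $\|\mathsf S(\lambda)\|\le1/\lambda$ and $\operatorname{tr}\mathsf S(\lambda)^\top\mathsf S(\lambda)\le T/(2\lambda)$. The squared Hilbert–Schmidt norm of $L_{h\tau}$ is thus at most $\frac T2\sum_j\lambda_j^{-3}$. This is finite by Weyl's law, since $d\le3$. ∎

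The measure $\nu_{h\tau}$ is atomic, so (10) cannot hold for it. The next lemma shows that a version of (10) survives on the scale $\tau$.

**Lemma 5.** *Let the initial guess be deterministic, let $\mathbb E[\sigma_1(t)^2]>0$ on $[0,T]$, and put $\eta=T\tau$. For sufficiently small $h,\tau$ and every continuous $\psi\ge0$,*

$$\int\psi\,d\nu_{h\tau}\ge c\int_\eta^{\kappa_0}\ \min_{x-2\eta\le y\le x}(y-\eta)_+\psi(y)\,dx .$$

*Proof.* The noise enters the scheme like a control $\tau^{-1}\Pi_h\sigma(t_n)(W_{t_{n+1}}-W_{t_n})$. Hence

$$(B_i,e_{h,1})=\tau^{-1}\sum_{n<i}A_{in}\,(\sigma(t_n),e_{h,1})\,(W_{t_{n+1}}-W_{t_n}).$$

Let $\nu_n$ be the spectral measure of the vector $\mathbf a_n=(A_{in})_{i>n}$ for the matrix $A^{[n+1]}$, in the Euclidean inner product. Orthogonality of martingale differences gives

$$\nu_{h\tau}\ge\sum_{n\le N-2}\mathbb E[(\sigma(t_n),e_{h,1})^2]\,\nu_n\ge c\sum_{n\le N-2}\nu_n .$$

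We have $A_{nn}\le N\tau^2=\eta$, and in particular $\kappa_{N-1}\le\eta$. Fix $n$ with $\kappa_n>\max\{\kappa_{n+1},\eta\}$. Since $\kappa_n$ is an eigenvalue of $A^{[n]}$ but not of $A^{[n+1]}$, the Schur complement vanishes:

$$\kappa_n-A_{nn}=\int\frac{\nu_n(dy)}{\kappa_n-y}.$$

Therefore

$$\pi_n(dy)=\frac{\nu_n(dy)}{(\kappa_n-y)(\kappa_n-A_{nn})}$$

is a probability measure on $[0,\kappa_{n+1}]$. The matrix inequality $(A^{[n]})^2\le\kappa_nA^{[n]}$ gives $A_{nn}^2+|\mathbf a_n|^2\le\kappa_nA_{nn}$. Consequently

$$\int(\kappa_n-y)\,\pi_n(dy)=\frac{|\mathbf a_n|^2}{\kappa_n-A_{nn}}\le A_{nn}\le\eta .$$

By Markov's inequality, $\pi_n$ gives mass at least $1/2$ to $I_n=[\kappa_n-2\eta,\kappa_{n+1}]$. On $I_n$ we have $\kappa_n-y\ge\kappa_n-\kappa_{n+1}$ and $\kappa_n-A_{nn}\ge(y-\eta)_+$. Also $I_n\subset[x-2\eta,x]$ for every $x\in[\kappa_{n+1},\kappa_n]$. Thus

$$\int\psi\,d\nu_n\ge\frac{\kappa_n-\kappa_{n+1}}2\min_{y\in I_n}(y-\eta)_+\psi(y)\ge\frac12\int_{\kappa_{n+1}}^{\kappa_n}\min_{x-2\eta\le y\le x}(y-\eta)_+\psi(y)\,dx .$$

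These intervals $[\kappa_{n+1},\kappa_n]$ cover $(\eta,\kappa_0]$, so summing over $n$ finishes the proof. ∎

For polynomials, the local minimum can be removed at the cost of shortening the interval slightly.

**Lemma 6.** *Let $R$ be a real polynomial of degree at most $n$ on $[-1,1]$, extended by zero. Let $\varepsilon>0$ and suppose that $\zeta:=8(2/n+25n\varepsilon)^2\le1/2$. Then*

$$\int_{|t|\le1-\zeta}R^2\,dt\le16\int_{-1}^1\ \inf_{t-\varepsilon\le y\le t}R(y)^2\,dt .$$

*Proof.* Write $|\cdot|_2$ for the norm of $L^2(-1,1)$.

**Step 1.** Let $r$ be a polynomial of degree at most $D$ that is divisible by $(1-t^2)^m$, with $m\ge2$. Such polynomials are spanned by the associated Legendre functions $P_i^{2m}$, $2m\le i\le D$. These are orthogonal and solve $-((1-t^2)u')'+4m^2u/(1-t^2)=i(i+1)u$. Hence

$$\int_{-1}^1(1-t^2)r'^2\,dt+4m^2\int_{-1}^1\frac{r^2}{1-t^2}\,dt\le D(D+1)|r|_2^2 .$$

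The same inequality applies to $r'$ with $D-1$ and $m-1$. By Cauchy–Schwarz,

$$|r'|_2^4\le\int_{-1}^1(1-t^2)r'^2\,dt\int_{-1}^1\frac{r'^2}{1-t^2}\,dt\le\frac{D^4}{4(m-1)^2}|r|_2^2|r'|_2^2 .$$

So $|r'|_2\le D^2|r|_2/(2m-2)$.

**Step 2.** Put $m=1+\lceil25n^2\varepsilon\rceil$ and $n_1=\lfloor n/m\rfloor$. Then $8m^2/n^2\le\zeta$, so $m\le n/4$ and $n_1\ge n/(2m)$. Define polynomials $\phi$ and $w$ by

$$\phi(\cos\vartheta)=\Big(\frac{\sin n_1\vartheta}{n_1\sin\vartheta}\Big)^2,\qquad w=\sum_{i=m}^{2m-1}\binom{2m-1}{i}(1-\phi)^i\phi^{2m-1-i}.$$

On $[-1,1]$ we have $0\le\phi\le1$, with $\phi(\pm1)=1$. Therefore $0\le w\le1$, the degree of $w$ is at most $4n$, and $(1-t^2)^m$ divides $w$.

For $|t|\le1-\zeta$ we have $\phi\le1/(n_1^2\zeta)\le1/2$. Since $w$ is the probability of a majority of successes in $2m-1$ independent trials with success probability $1-\phi$, it follows that $w\ge1/2$ there.

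**Step 3.** Let $r=wR$. Step 1 with $D=5n$ gives $\varepsilon|r'|_2\le|r|_2/2$. The zero extension of $r$ lies in $H^1(\mathbb R)$, so

$$|r(t)|\le R_\varepsilon(t)+\int_{t-\varepsilon}^t|r'|,\qquad R_\varepsilon(t):=\inf_{t-\varepsilon\le y\le t}|R(y)|.$$

Taking norms yields $|r|_2\le|R_\varepsilon|_2+\varepsilon|r'|_2$, so $|r|_2\le2|R_\varepsilon|_2$. Since $|R|\le2|r|$ for $|t|\le1-\zeta$, the lemma follows. ∎

**Theorem 4.** *In the setting of this subsection, let the initial guess be deterministic and let $\mathbb E[\sigma_1(t)^2]>0$ on $[0,T]$. There is $c_0>0$ such that, for sufficiently small $h$ and $\tau$,*

$$\mathcal E_k^{h\tau}\ge c\,q_{h\tau}^k\,e^{-Ck^3\tau^2}\qquad(0\le k\le c_0/\tau).$$

*Proof.* Let $p\in\mathbb P_k^\alpha$, $R(y)=(y-\eta)p(y)$ and $I=[\eta,\kappa_0]$. By Lemma 4, $|I|\ge\kappa/2$. Lemma 5 with $\psi=p^2$ gives

$$\int p^2\,d\nu_{h\tau}\ge c\int_I\ \inf_{x-2\eta\le y\le x}(1_IR)(y)^2\,dx .$$

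Map $I$ onto $[-1,1]$ and apply Lemma 6 with $n=k+16$ and $\varepsilon=4\eta/|I|\le C\tau$. Its hypothesis holds when $c_0$ and $\tau$ are small. Together with Lemma 3 this yields

$$\int p^2\,d\nu_{h\tau}\ge c\int_{a'}^{b'}R^2\,dx\ge c\,q(a',b')^{2n},\qquad a'=\eta+\tfrac12\zeta|I|,\quad b'=\kappa_0-\tfrac12\zeta|I| .$$

Here we used $b'-a'\ge\kappa/4$ and $|R(-\alpha)|\ge\alpha$.

The function $\log q(a,b)$ is Lipschitz on the set where $a\ge0$, $b\le2\kappa$ and $b-a\ge\kappa/4$. Hence $q(a',b')\ge q_{h\tau}e^{-C(\tau+\zeta)}$. Finally, $n(\tau+\zeta)\le C(1+k^3\tau^2)$, and (9) gives the result. ∎

## 4 A conjugate gradient projection algorithm

We now show that the lower bounds are attained. Following [1], the multiplier is chosen at every step so that the state satisfies (3). The mean and the random part are iterated separately.

**Algorithm 1** (continuous or fully discrete problem). Start from $V_1^0=V_2^0=V_3^0=0$. For $k=1,2,\dots$:

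1. Perform one conjugate gradient step for each system in (8) that is not yet solved, obtaining $V_1^k,V_2^k,V_3^k$.
2. Set $\mu^k=\max\{G(V_2^k),0\}/\langle M,V_3^k\rangle$.
3. Set $V^k=V_1^k+V_2^k-\mu^kV_3^k$.

Only the first system is stochastic. After the initial gradient, each step needs one forward and one backward stochastic solve, and no spectral information is required. Since $V^k\in\mathbb S_k$, this is a gradient method.

For a compact set $\Sigma$ define $\Theta_k(\Sigma)=\inf_{p\in\mathbb P_k^\alpha}\max_\Sigma|p|$.

**Theorem 5.** *For every feedback and all data, the iterates of Algorithm 1 satisfy (3), and*

$$\|U^k-U^*\|\le C\,q(a,b)^k,\qquad|\mu^k-\mu^*|^{1/k}\to0 .$$

*If $V^*$ is deterministic, then also $\|U^k-U^*\|^{1/k}\to0$. Under the assumptions of Theorem 3, $\mathcal E_k\asymp q(a,b)^k$.*

*Proof.* **Step 1.** The $k$-th conjugate gradient iterate is the $H$-orthogonal projection of the solution onto the $k$-th Krylov space. Hence

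$$\|V_1^k-V_1\|\le C\Theta_k(\operatorname{spec}\mathbb L),\qquad\|V_i^k-V_i\|\le C\Theta_k(\operatorname{spec}L)\quad(i=2,3).$$

For the same reason,

$$\langle M,V_3^k\rangle=\langle HV_3^k,V_3^k\rangle\ge\langle HV_3^1,V_3^1\rangle=\frac{\|M\|^4}{\langle HM,M\rangle}\ge\frac{\|M\|^2}{\alpha+b}.$$

So $\mu^k$ is well defined. Since $\mathbb EV_1^k=0$, we have $G(V^k)=\min\{G(V_2^k),0\}\le0$. Comparison with (7) gives

$$|\mu^k-\mu^*|\le C\Theta_k(\operatorname{spec}L),\qquad\|U^k-U^*\|\le C\Theta_k(\operatorname{spec}\mathbb L).\tag{15}$$

If $V^*$ is deterministic, then $V_1=0$, and $\operatorname{spec}L$ may be used in both bounds.

**Step 2.** Chebyshev polynomials give $\Theta_k([a,b])\le2q(a,b)^k$. Next suppose that the nonzero points of $\Sigma\subset[a,b]$ are $x_1,x_2,\dots$, in order of decreasing modulus and padded with zeros if there are finitely many. As in [7], the polynomial $\prod_{i\le k}(x_i-x)/(x_i+\alpha)$ and the arithmetic-geometric mean inequality give

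$$\Theta_k(\Sigma)\le\Big(\frac4{(\alpha+a)^2\,k}\sum_{i\le k}x_i^2\Big)^{k/2}.\tag{16}$$

Since $L$ is compact, $\Theta_k(\operatorname{spec}L)^{1/k}\to0$. The last claim follows from Theorem 3, because all deterministic initial guesses give the same set $V^0+\mathbb S_k$. ∎

**Theorem 6.** *In the setting of Section 3.2, for sufficiently small $h,\tau$ and all $k\ge1$, Algorithm 1 has feasible iterates and*

$$\|U^k-U^*_{h\tau}\|\le C\min\Big\{q_{h\tau}^k,\ \Big(\frac C{k\tau}\Big)^{k/2}\Big\},\qquad|\mu^k-\mu^*_{h\tau}|\le\Big(\frac Ck\Big)^{k/2}.\tag{17}$$

*If $\sigma=0$, the control satisfies the second bound as well. Moreover,*

$$\|U^k-U^*_{h\tau}\|\le C\sqrt k\,q_{h\tau}^k\,e^{-ck^3\tau^2}\qquad(1\le k\le1/\tau).\tag{18}$$

*Proof.* **Step 1.** Feasibility and (15) follow as before, and the constants are uniform in $h,\tau$. Indeed, $\|g\|$, $|G(0)|$ and $\|M\|$ are bounded by stability of the scheme. Also $\|M\|\ge c$, because

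$$(M_n,e_{h,1})=(1,e_{h,1})\sum_{i\ge n}\mathsf S(\lambda_{h,1})_{in}\ge c(T-t_n).$$

By Lemma 4(ii) and (14), the squares of the points of $\operatorname{spec}L_{h\tau}$ sum to at most $C$. Those of $\operatorname{spec}\mathbb L_{h\tau}$ sum to at most $CN$. The Chebyshev bound and (16) now give (17) and the statement for $\sigma=0$.

**Step 2.** Let $\varepsilon=(\theta k\tau)^2$, where $\theta>0$ is a small constant. Put $b'=\kappa_0-\varepsilon$ and $q'=q(0,b')$. The map $x(z)=\frac{b'}4(2+z+z^{-1})$ sends the unit circle onto $[0,b']$ and sends $-q'$ to $-\alpha$.

By Lemma 4(iii), the spectral points above $b'$ are $x(z_1),\dots,x(z_m)$, where $m\le C(1+\varepsilon/\tau)$ and $0<1-z_i\le C\sqrt\varepsilon\le1/2$. Define

$$\Psi(z)=\prod_{i\le m}\frac{z_i-z}{1-z_iz}=\sum_{n\ge0}c_nz^n,\qquad R(x(z))=\sum_{n<k}c_n(z^{n-k}+z^{k-n}).$$

Then $R$ is a real polynomial of degree at most $k$. On the unit circle $|\Psi|=1$, so $\sum c_n^2=1$ and $|R|\le2\sqrt k$ on $[0,b']$.

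The function $R(x(z))-z^{-k}\Psi(z)$ is holomorphic in the closed unit disc. By the maximum principle it is bounded there by $3\sqrt k$. Since $\Psi(z_i)=0$, we get $|R|\le3\sqrt k$ on the whole spectrum. Since $\Psi(-q')\ge\prod_iz_i$, we also get

$$|R(-\alpha)|\ge\Gamma-3\sqrt k,\qquad\Gamma:=(q')^{-k}\prod_iz_i .$$

It follows that $\Theta_k(\operatorname{spec}\mathbb L_{h\tau})\le6\sqrt k/\Gamma$. To see this, take $p=R/R(-\alpha)$ if $\Gamma\ge6\sqrt k$, and $p=1$ otherwise.

Finally, $q'\le q_{h\tau}e^{-c\varepsilon}$ and $\prod_iz_i\ge e^{-Cm\sqrt\varepsilon}$. Hence

$$\Gamma\ge c\,q_{h\tau}^{-k}\exp\big((c\theta^2-C\theta^3)k^3\tau^2\big),$$

with constants independent of small $\theta$. Fixing $\theta$ small enough proves (18). ∎

Theorems 4 and 6 give $\mathcal E_k^{h\tau}\asymp q_{h\tau}^k$ for $k\le\tau^{-2/3}$. By (18), the order $k^3\tau^2$ of the correction in Theorem 4 is sharp. By (17), its range $k\le c_0/\tau$ has the right order too, since the $k$-th root of the error tends to zero as $k\tau\to\infty$.

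**Corollary 1.** *Under the assumptions of Theorem 4, let $\epsilon=\tau+h^2$ and let $q$ be given by (4). The least $k$ with $\mathcal E_k^{h\tau}\le\epsilon$ is*

$$\frac{\log(1/\epsilon)}{\log(1/q)}+O(1)\qquad(h,\tau\to0),$$

*and Algorithm 1 achieves this count. For the multiplier, and for the control when $\sigma=0$, it needs only $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ steps.*

*Proof.* For $k\le C\log(1/\epsilon)$, the quantities $k\tau$, $k^3\tau^2$ and $k\epsilon$ tend to zero. By Lemma 4(i), $q_{h\tau}^k\asymp q^k$ in this range. The claims now follow from Theorems 4 and 6. ∎

## 5 Examples

The following examples evaluate the formulas above and involve no simulation.

**Example 1.** Take $\mathcal D=(0,1)$, $T=1$ and $\sigma=\beta\sin(\pi x)$, as in the first experiment of [1]. That experiment restricts the control to be deterministic. Here we allow adapted controls and take $X_d$ and the initial guess deterministic. Then $\lambda_1=\pi^2$, $\omega\approx2.8596$ and $\kappa\approx9.47\times10^{-3}$. Table 1 lists the convergence factors. They are the same for every $\beta\ne0$, whether or not the constraint is active.

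**Table 1.** Convergence factors in Example 1, with $F=0$.

| $\alpha$ | Best bound in [1] | Best constant step | Optimal factor $q$ |
|---|---|---|---|
| $1$ | 0.731 | 0.00471 | 0.00236 |
| $10^{-2}$ | 0.9963 | 0.321 | 0.165 |
| $10^{-4}$ | 0.99996 | 0.979 | 0.815 |

**Example 2.** Precondition with the infinite-horizon Riccati feedback $Fe_j=f_je_j$, where $f_j=\gamma_j-\lambda_j$ and $\gamma_j=(\lambda_j^2+\alpha^{-1})^{1/2}$. Since $1+\alpha f_j^2=2\alpha f_j\gamma_j$, the kernel (5) in mode $j$ is $-\alpha f_je^{-\gamma_j(2T-t-s)}$. So $L^{(j)}$ has rank one, with eigenvalue

$$a_j=-\alpha f_j\,\frac{1-e^{-2\gamma_jT}}{2\gamma_j}.$$

Conjugate gradients therefore solve a deterministic system in any single mode within two steps.

Now take $\sigma=\beta e_1$ with $\beta\ne0$, and let $X_d,V^0$ be deterministic. Theorem 1 gives $\nu=\beta^2|x|1_{[a_1,0]}\,dx$, so the single outlying eigenvalue has become an interval. Here $[a,b]=[a_1,0]$, and Theorem 5 gives $\mathcal E_k\asymp q(a_1,0)^k$. Since $|a_1|<\alpha/2$, this factor is below $3-2\sqrt2$ for all $\alpha$ and $T$. The preconditioner makes the rate robust, but the convergence remains linear.

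## 6 Conclusion

For a deterministic desired state and initial guess, and noise that excites the first mode uniformly in time, the convergence factor of [1] can be improved to the number $q$ in (4), and no unpreconditioned gradient method does better. A fixed feedback can lower the factor. It cannot restore superlinear convergence unless it already generates the random part of the optimal control. For the unpreconditioned discrete scheme, the linear regime lasts for a number of steps proportional to $1/\tau$, far more than are needed to reach the discretization accuracy. The multiplier escapes these bounds because it depends only on the mean.

The exact factor has not been determined here for random desired states or for non-diagonal feedbacks. We also leave open whether the factor $\sqrt k$ in (18) can be removed.
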